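\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How many replicates does density-weighted quantile regression need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each time point carries several responses, weighting it by its error density at the quantile of interest improves on ordinary quantile regression. Existing theory for this improvement lets the number $k$ of replicates diverge. This paper determines how much of it survives when $k$ is fixed and the error distribution changes arbitrarily over time. The minimax efficiency, relative to an oracle who knows the weights, is exactly one minus a penalized minimax risk for estimating a density at a point from $k-1$ observations. For log-concave errors whose densities at the quantile vary by a factor $\Lambda$, this efficiency has order $1/\Lambda$, $1/\sqrt\Lambda$ and $1/\log\Lambda$ for $k=1,2,3$, and it is bounded away from zero for $k\ge4$. Near the asymmetric Laplace family the sharp values for large $\Lambda$ are $4/\Lambda$, $\sqrt{2/\Lambda}$, $4/\log\Lambda$ and $(k-3)/(k-2)$. For $k\ge4$ we give an estimator without tuning parameters that obeys a finite-sample oracle inequality for every design and every sequence of scales.
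\end{abstract}

\section{Introduction}

In many climate records a covariate $X_t$ is measured once per period, while the response is measured several times, giving $Y_{t1},\ldots,Y_{tk}$. The peak wind speeds of the cyclones of one season are an example. \citet{DJ} study quantile regression for such replicated time series, and start from a comparison of two linear methods. The first is the ordinary estimator of \citet{KB}. The second, due to \citet{JS}, uses the replicates to estimate the error density at each time point and weights the time points accordingly; see also \citet{Knight}. Its asymptotic covariance is never larger, and can be far smaller.

An attraction of the second method is that the error distribution need not be a function of the covariate. It may be driven by a latent process, such as the unobserved state of the atmosphere in a given year. However, the comparison is made as $k\to\infty$. The nonparametric theory of \citet{DJ} makes the same assumption, which leads them to discard years with fewer than ten cyclones. As a record grows, it gains years but not cyclones per year. We therefore ask: \emph{with $k$ fixed, what fraction of the efficiency promised by density weighting can any estimator guarantee?}

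We answer this with an exact formula, valid for every $k$ and for general nonparametric classes of error distributions. Evaluating the formula reveals a threshold. With three replicates or fewer, the guaranteed fraction tends to zero as the heteroskedasticity grows, at rates that we determine. With four or more it does not, and a simple reweighted quantile regression retains a fixed fraction however much the scales vary.

The closest earlier work concerns means. For normal samples with a common mean and unrelated variances, the estimating equation of \citet{Bartlett} and \citet{NS} has efficiency $(k-2)/k$, so three replicates suffice there. Our estimator is a quantile counterpart of theirs. \citet{CC} analyze least squares with weights estimated from few replicates, and show that asymmetry of the errors can make it inconsistent. \citet{BK} and \citet{vdV} develop efficiency theory for models with incidental parameters. From that tradition we take the device of making the incidental parameters random; see \citet{Bonhomme} for moment conditions that eliminate them. In our problem the incidental parameter is a whole distribution. For $k=1$, polynomial losses relative to an oracle are known from the work on heteroskedastic location estimation of \citet{CDKL} and \citet{CV}.

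For quantiles, \citet{NP} attain full efficiency when the error distribution is determined by the covariate, so that the density can be learned by pooling across observations. The recent panel results of \citet{AHW} and \citet{CW} treat incidental intercepts and let the group size diverge. \citet{EH} do allow groups of fixed size with arbitrary distributions, and use them to shorten confidence intervals around the pooled sample quantile. To our knowledge, the efficiency attainable with a fixed number of replicates has not been determined.

Section 2 gives the assumptions, the results and the estimator. Section 3 evaluates the formulas numerically, and Section 4 has some closing remarks. All proofs are in Section 5.

\section{Methodology}

\subsection{Notations and existing results}

Fix $\tau\in(0,1)$ and put $\omega=\tau(1-\tau)$, $\psi(y)=\tau-\ind(y<0)$ and $\rho(y)=y\psi(y)$. For a vector $y$, we write $y_{-j}$ for $y$ without its $j$th entry, and $y-a$ for $y$ with the scalar $a$ subtracted from every entry. The symbol $\preceq$ denotes the L\"owner order. We observe $X_t\in\R^d$ and $Y_t=(Y_{t1},\ldots,Y_{tk})$ for $1\le t\le n$, where
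\begin{equation}\label{model}
Y_{tj}=X_t'\beta+\eps_{tj},\qquad \eps_{tj}\sim F_t\ \text{independently},\qquad F_t(0)=\tau .
\end{equation}
The $F_t$ are unknown. The pairs $(X_t,F_t)$ are treated as constants and may change with $n$. By conditioning, this covers exogenous covariate and latent processes with any serial dependence.

If $F$ has density $f$, let $\lambda_F=f(0)$, and abbreviate $\lambda_t=\lambda_{F_t}$. Put $D_{jn}=n^{-1}\sum_t\lambda_t^jX_tX_t'$. Under standard conditions, the Koenker--Bassett estimator has asymptotic covariance $\omega D_{1n}^{-1}D_{0n}D_{1n}^{-1}/(nk)$. \citet[Theorem 1]{JS} show that, for fixed $n$ and $k\to\infty$, their estimator has the smaller or equal covariance $J_n^{-1}$, where
\[
J_n=\frac k\omega\sum_{t=1}^n\lambda_t^2X_tX_t' .
\]
This is Theorem 2.1 in \citet{DJ}. For fixed $k$ and $n\to\infty$, the same covariance is attained by quantile regression with the true weights $\lambda_t$ \citep[Section 5.3]{Koenker}. We call $J_n$ the \emph{oracle information} and measure efficiency against it.

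\subsection{Main assumptions and proposed method}

The first assumption restricts the shapes of the error distributions but not their scales.

\begin{assumption}\label{shape}
For a constant $A$, each $F_t$ belongs to the class $\F(A)$ of distributions with $F(0)=\tau$ and $\lambda_F>0$ whose standardized density $\bar f(y)=f(y/\lambda_F)/\lambda_F$ satisfies
\[
\bar f(y)\le A(1+|y|)^{-2},\qquad |\bar f(y)-1|\le A|y|,\qquad y\in\R .
\]
\end{assumption}

One value of $A$, depending only on $\tau$, covers all log-concave and all Cauchy distributions with $\tau$-quantile zero. The next two assumptions are used for the exact minimax result.

\begin{assumption}\label{design}
The $X_t$ are uniformly bounded, and $D_{0n}$ tends to a positive definite matrix $D_0$.
\end{assumption}

We also need to express that the shapes are not known parametrically. Let $\mathcal H_F$ be the space of $h\in C_c^\infty(\R\setminus\{0\})$ with $\E_Fh=\E_F\psi h=0$. For small $s$, the density $f(1+sh)$ has the same $\tau$-quantile and the same value at zero as $f$. Call $F$ an \emph{interior point} of a class $\F$ if $f$ is positive and absolutely continuous with finite Fisher information for location, and if for each $h\in\mathcal H_F$ we have $f(1+sh)\in\F$ for all sufficiently small $|s|$.

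\begin{assumption}\label{class}
The class $\F\subset\F(A)$ is nonempty, and $1\le\lambda_F\le\Lambda<\infty$ for $F\in\F$. Its interior points are dense in it for the distance $\|f-g\|_1+|f(0)-g(0)|$.
\end{assumption}

The main example is the class $\LC_\Lambda$ of all log-concave distributions with $F(0)=\tau$ and $1\le\lambda_F\le\Lambda$; see Lemma \ref{examples}.

A \emph{weight} is a symmetric measurable function $w:\R^{k-1}\to\R$, which is a constant when $k=1$. Think of it as an estimator of $\lambda_F$ from $k-1$ independent draws from $F$. Define its risk by
\begin{equation}\label{risk}
R(w,F)=\E_F\Big(\frac w{\lambda_F}-1\Big)^2+\frac{k-1}{\omega\lambda_F^2}\,\E_F(K_Fw)^2,
\qquad K_Fw=\int\psi(y)\,w(y,\cdot)\,dF(y).
\end{equation}
The first term is the relative mean squared error. The second, absent when $k=1$, penalizes correlation between the weight and the signs of its arguments. Let
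\begin{equation}\label{eff}
e_k(\F)=1-\inf_{w\ \mathrm{bounded}}\ \sup_{F\in\F}R(w,F).
\end{equation}
The constant weight $2\Lambda/(1+\Lambda)$ shows that $e_k(\F)\ge4\Lambda/(1+\Lambda)^2>0$. Our first theorem says that $e_k(\F)$ is exactly the fraction of the oracle information that can be guaranteed.

\begin{theorem}\label{main}
Fix $k\ge1$ and let Assumptions \ref{design} and \ref{class} hold. Let $\ell:[0,\infty)\to[0,1]$ be continuous and nondecreasing, and let $Z\sim\N(0,I_d)$. Then
\[
\lim_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{\beta\in\R^d,\ F_1,\ldots,F_n\in\F}
\E\,\ell\big(\|J_n^{1/2}(\hat\beta-\beta)\|\big)=\E\,\ell\big(\|Z\|/\sqrt{e_k(\F)}\big),
\]
where the infimum is over all estimators.
\end{theorem}

The number $k-1$ appears because every unbiased estimating function has the form
\begin{equation}\label{T}
Tw(y)=\sum_{j=1}^k\psi(y_j)\,w(y_{-j}),
\end{equation}
as Lemma \ref{repr} shows. Thus a replicate can never be used in its own weight.

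To obtain explicit values, consider the asymmetric Laplace family $\A_\Lambda$, which consists of the densities $f_\lambda(y)=\lambda\exp\{-\lambda\rho(y)/\omega\}$ with $1\le\lambda\le\Lambda$. For $0<\eta\le1/2$, let $\A_\Lambda^\eta$ consist of the densities $f_\lambda(1+h)$ with $h\in\mathcal H_{F_\lambda}$ and $\|h\|_\infty+\|h'\|_\infty<\eta$. Theorem \ref{main} applies to this neighbourhood, and $e_k(\A_\Lambda^\eta)\to e_k(\A_\Lambda)$ as $\eta\to0$ (Lemma \ref{examples}).

\begin{theorem}\label{laplace}
We have $e_1(\A_\Lambda)=4\Lambda/(1+\Lambda)^2$. As $\Lambda\to\infty$,
\[
e_2(\A_\Lambda)\sim\sqrt{\frac2\Lambda},\qquad
e_3(\A_\Lambda)\sim\frac4{\log\Lambda},\qquad
e_k(\A_\Lambda)\downarrow\frac{k-3}{k-2}\quad(k\ge4).
\]
\end{theorem}

The value for $k=1$ is the classical Kantorovich bound for an unweighted estimator. The orders of magnitude persist over much larger classes.

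\begin{theorem}\label{orders}
(a) Let $\Lambda\ge2$ and $\A_\Lambda\subset\F\subset\{F\in\F(A):1\le\lambda_F\le\Lambda\}$, for instance $\F=\LC_\Lambda$. Up to constants depending only on $A$, $\tau$ and $k$,
\[
e_1(\F)\asymp\frac1\Lambda,\qquad e_2(\F)\asymp\frac1{\sqrt\Lambda},\qquad
e_3(\F)\asymp\frac1{\log\Lambda},\qquad e_k(\F)\asymp1\quad(k\ge4).
\]
(b) For fixed $\Lambda>1$, $1-e_k(\LC_\Lambda)\asymp k^{-2/3}$ as $k\to\infty$.
\end{theorem}

The estimators behind these results depend on $\F$, and the limit in $n$ is taken with $\Lambda$ fixed. For $k\ge4$ we now give one estimator that needs no bound on the scales. Put $w_0(y)=(k-3)/\sum_i\rho(y_i)$. Call $\hat\beta$ a \emph{leave-one-out regression quantile} if
\begin{equation}\label{est}
\hat\beta\in\mathop{\arg\min}_{b}\ \sum_{t=1}^n\sum_{j=1}^k
\frac{(k-3)\,\rho(Y_{tj}-X_t'b)}{\sum_{i\ne j}\rho(Y_{ti}-X_t'\hat\beta)} .
\end{equation}
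This is a fixed-point condition, since $\hat\beta$ also appears in the denominators. For a weight $w$, define
\begin{equation}\label{sandwich}
H_n=k\sum_t\lambda_t(\E_{F_t}w)X_tX_t',\qquad
B_n=\sum_t\E_{F_t}(Tw)^2X_tX_t',\qquad
\Sigma_n(w)=H_n^{-1}B_nH_n^{-1}.
\end{equation}

\begin{theorem}\label{oracle}
Let $k\ge4$, let Assumption \ref{shape} hold, and let $X_1,\ldots,X_n$ span $\R^d$. There is a constant $C$, depending only on $A,\tau,k$ and $d$, for which the following hold.
\begin{itemize}
\item[(a)] Almost surely \eqref{est} has a solution. For every $n$ and every $x\ge2$, with probability at least $1-Cx^{-1}\log x$, all solutions satisfy
\[
\sum_{t=1}^n\min\big\{\lambda_t^2\,(X_t'(\hat\beta-\beta))^2,\ 1\big\}\le x .
\]
\item[(b)] If $\max_t\lambda_t^2X_t'J_n^{-1}X_t\to0$, then $\Sigma_n(w_0)^{-1/2}(\hat\beta-\beta)\to\N(0,I_d)$ in law for any measurable choice of solution, and $\Sigma_n(w_0)\preceq CJ_n^{-1}$.
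\item[(c)] If all $F_t$ are asymmetric Laplace, with arbitrary scales, then $\Sigma_n(w_0)=\frac{k-2}{k-3}J_n^{-1}$.
\end{itemize}
\end{theorem}

The condition in (b) says only that no single time point dominates the oracle information. By (c) and Theorem \ref{laplace}, the estimator attains the optimal constant at the Laplace family, while remaining valid for all shapes in $\F(A)$. The threshold can now be stated as follows.

\begin{corollary}\label{four}
Let Assumption \ref{design} hold, and let $\Lambda_n\to\infty$ with $\Lambda_n=o(\sqrt n)$. There is an estimator with $J_n^{1/2}(\hat\beta-\beta)=O_p(1)$, uniformly over $\beta$ and $F_1,\ldots,F_n\in\LC_{\Lambda_n}$, if and only if $k\ge4$.
\end{corollary}

\subsection{Implementation}

A natural way to look for a solution of \eqref{est} is to start from the Koenker--Bassett estimate, compute the denominators, run a weighted quantile regression, and repeat. We do not prove that this iteration converges, but Theorem \ref{oracle} applies to any fixed point it finds. When $d=1$, a solution can always be found by bisection for a sign change of $S(b)=\sum_tX_t\,Tw_0(Y_t-X_t'b)$.

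Inference requires no bandwidth. Put $\hat B(b)=\sum_t\{Tw_0(Y_t-X_t'b)\}^2X_tX_t'$. The proof of Theorem \ref{oracle}(b) also shows that $S(\beta)'\hat B(\beta)^{-1}S(\beta)\to\chi^2_d$ in law, and this statistic can be inverted to give a confidence region.

If time $t$ has $k_t$ replicates, with $4\le k_t\le k$, replace $k$ by $k_t$ in the $t$th term of \eqref{est}, \eqref{sandwich} and $J_n$. The proofs of parts (a) and (b) are unchanged. In the Laplace case, time $t$ then contributes the fraction $(k_t-3)/(k_t-2)$ of its oracle information.

\section{Numerical illustration}

The numbers below are evaluations of the asymptotic formulas, and involve no simulation. Take an intercept-only model with asymmetric Laplace errors, and let $v$ be the coefficient of variation of $\lambda_1,\ldots,\lambda_n$. The Koenker--Bassett estimator has efficiency $1/(1+v^2)$. Hence \eqref{est} is the better estimator exactly when $v>(k-3)^{-1/2}$.

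\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
Replicates $k$ & 4 & 5 & 6 & 10 & 20 & 50\\
\hline
Efficiency of \eqref{est} & 0.500 & 0.667 & 0.750 & 0.875 & 0.944 & 0.979\\
Break-even value of $v$ & 1.00 & 0.71 & 0.58 & 0.38 & 0.24 & 0.15\\
\hline
\end{tabular}
\end{center}

In this model, a rule that discards periods with fewer than ten replicates loses some from which between one half and six sevenths of the oracle information could be recovered. Even a second replicate helps. For $\Lambda=100$ we have $e_1(\A_\Lambda)\approx0.039$, whereas the bounds in the proof of Theorem \ref{laplace} give $0.122\le e_2(\A_\Lambda)\le0.162$.

\section{Concluding remarks}

The gain from density weighting does not require a diverging number of replicates. The efficiency lost with $k$ replicates equals the minimax value of the risk \eqref{risk}. For the classes in Theorem \ref{orders}, this value stays below one under unbounded heteroskedasticity precisely when $k-1\ge3$. The reason is that a weight which scales like a density has a singularity of order $1/\|y\|$ at the origin, and this is square integrable only in dimension three or more.

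Two questions remain open. We have determined $e_k(\LC_\Lambda)$ by a variational formula and up to constants, but not in closed form. We have also assumed that replicates are conditionally independent, which is what makes \eqref{T} unbiased. Dependence within a period would call for a different construction.

\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. If $\eps$ has distribution $\bar F$ with standardized density $\bar f$ as in Assumption \ref{shape}, then $\bar f\le A$ everywhere and $\bar f\ge1/2$ on $|y|\le1/(2A)$. Consequently, for $x>0$ and $a\in\R$,
\begin{equation}\label{basic}
c\min(x,1)\le P(|\eps|\le x)\le2Ax,\qquad
\E\{\rho(\eps-a)-\rho(\eps)\}=\int_0^a(\bar F-\tau)\ge c\min(a^2,|a|).
\end{equation}

Expand the square of \eqref{T}. Each diagonal term has mean $\omega\E_Fw^2$. Conditioning on the other $k-2$ variables shows that each off-diagonal term has mean $\E_F(K_Fw)^2$. Hence, whenever $F$ is continuous with $F(0)=\tau$,
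\begin{equation}\label{V}
V_F(w):=\frac{\E_F(Tw)^2}{k\omega}=\E_Fw^2+\frac{k-1}{\omega}\E_F(K_Fw)^2,
\qquad \E_Fw^2\le V_F(w)\le k\,\E_Fw^2 .
\end{equation}
We work with
\[
e(w,F):=1-R(w,F)=\frac{2\E_Fw}{\lambda_F}-\frac{V_F(w)}{\lambda_F^2}.
\]
This is concave in $w$. For bounded $w$ it is uniformly continuous in $F$, on $\{\lambda_F\ge1\}$, for the distance in Assumption \ref{class}.

\begin{lemma}\label{examples}
All log-concave distributions with $F(0)=\tau$ lie in one class $\F(A)$, with $A$ depending only on $\tau$. The classes $\LC_\Lambda$ and $\A_\Lambda^\eta$ satisfy Assumption \ref{class}, and $e_k(\A_\Lambda^\eta)\to e_k(\A_\Lambda)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
For log-concave $\bar f$, the function $\bar f\circ\bar F^{-1}$ is concave and nonnegative on $(0,1)$ and equals $1$ at $\tau$. Therefore $|\bar f(y)-1|\le|\bar F(y)-\tau|/\min(\tau,1-\tau)$, and this also holds outside the support. It follows that $\bar f\le C$, and then that $|\bar f(y)-1|\le C|y|$. Unimodality gives $|y|\min\{1,\bar f(y)\}\le1$, so $\bar f(\pm2)\le1/2$. Log-concavity now gives $\bar f(y)\le2^{-|y|/2}$ for $|y|\ge2$.

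Given $f\in\LC_\Lambda$, convolve it with $\N(0,\delta)$, multiply by $e^{-\delta y^2}$ and normalize. Then shift and rescale to restore $F(0)$ and $f(0)$. The result tends to $f$ in $L^1$ as $\delta\to0$. It is smooth and positive with finite Fisher information, and the second derivative of its logarithm is bounded above by a negative constant. Since $\{\log(1+sh)\}''=O(s)$ uniformly, it is an interior point.

The bounds of Assumption \ref{shape} pass from $\A_\Lambda$ to $\A_\Lambda^\eta$ with a larger constant. Every member $f=f_\lambda(1+h)$ is interior, because $\tilde h\in\mathcal H_F$ implies $(1+h)\tilde h\in\mathcal H_{F_\lambda}$. The last claim follows from $\A_\Lambda\subset\A_\Lambda^\eta$ and the uniform continuity of $e(w,\cdot)$.
\end{proof}

\begin{lemma}\label{repr}
Let $F_1,\ldots,F_m$ have positive densities and $\tau$-quantile zero. Let $\gamma$ be symmetric and belong to every $L^2(F_i^k)$. Suppose that $\int\gamma\,\{f_i(1+sh)\}^{\otimes k}=0$ for every $i$, every $h\in\mathcal H_{F_i}$ and all small $|s|$. Then $\gamma=Tw$ almost everywhere, for one weight $w$ that belongs to every $L^2(F_i^{k-1})$.
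\end{lemma}

\begin{proof}
Fix $i$ and work in $L^2(F_i^k)$. The integral is a polynomial in $s$, so all its coefficients vanish. Thus $\gamma$ is orthogonal to $(a+h)^{\otimes k}$ for all $a\in\R$ and $h\in\mathcal H_{F_i}$. A dense subspace meets a closed subspace of finite codimension densely, so the functions $a+h$ are dense in $\psi^\perp\subset L^2(F_i)$. By polarization and symmetry, $\gamma$ is orthogonal to $v_1\otimes\cdots\otimes v_k$ for all $v_j\in\psi^\perp$.

Let $P_j$ project onto the span of $\psi$ in the $j$th variable. We have shown that $\prod_j(I-P_j)\gamma=0$. Telescoping gives $\gamma=\sum_jP_j\prod_{l<j}(I-P_l)\gamma$, and the $j$th term is $\psi(y_j)$ times a square integrable function of $y_{-j}$. Averaging over permutations gives $\gamma=Tw_i$ for a weight $w_i\in L^2(F_i^{k-1})$.

Finally, multiply $\min_if_i$ by a constant on each half-line so as to get a distribution $F_*$ with $F_*(0)=\tau$. Every $w_i$ lies in $L^2(F_*^{k-1})$, and $T(w_i-w_1)=0$. By \eqref{V} applied to $F_*$, $w_i=w_1$ almost everywhere.
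\end{proof}

For a probability $\Pi=\sum_i\pi_i\delta_{F_i}$ on finitely many interior points of $\F$, with all $\pi_i>0$, let $e(\Pi)=\sup_w\sum_i\pi_ie(w,F_i)$. Here the supremum is over weights that are square integrable under every $F_i$.

\begin{lemma}\label{exchange}
Under Assumption \ref{class}, $\inf_\Pi e(\Pi)\le e_k(\F)$.
\end{lemma}

\begin{proof}
We first truncate the weights, uniformly in $\Pi$. Write $\bar\E=\sum_i\pi_i\E_{F_i}$. Only weights with $\sum_i\pi_ie(w,F_i)\ge0$ matter. For these, \eqref{V} and the Cauchy--Schwarz inequality give $\bar\E w^2\le4\Lambda^2$. Since $\sum_{l\ge1}2^l|w|\ind(|w|>2^l)\le2w^2$, for each integer $N$ there is $B\in\{2,4,\ldots,2^N\}$ with
\[
B\,\bar\E\,|w|\ind(|w|>B)\le8\Lambda^2/N .
\]
Put $w_B=w\ind(|w|\le B)$. Expanding the square in $V_F$ and using $|Tw_B|\le kB$, we get $V_F(w)\ge V_F(w_B)-2k\omega^{-1}B\,\E_F|w-w_B|$. Hence, with $C$ independent of $\Pi$ and $N$,
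\[
e(\Pi)\le\sup_{|w|\le2^N}\sum_i\pi_ie(w,F_i)+C/N .
\]

The weights with $|w|\le2^N$ form a convex weak-$*$ compact subset of $L^\infty(\R^{k-1})$. The inclusion into $L^2(F^{k-1})$ is continuous from the weak-$*$ to the weak topology, so the concave function $e(\cdot,F)$ is weak-$*$ upper semicontinuous. The sum above is also affine in $\Pi$. These are the conditions under which the minimax theorem of \citet{Fan} allows $\inf_\Pi$ and $\sup_w$ to be exchanged. After the exchange, the infimum is over interior points $F$. By density and continuity it equals the infimum over $\F$. Thus $\inf_\Pi e(\Pi)\le e_k(\F)+C/N$, and we let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Lower bound.} Fix $\Pi$ as above. Put $\nu_i=\mu\pi_i/\lambda_{F_i}^2$, with $\mu$ chosen so that $\sum_i\nu_i=1$. Then $\mu=\sum_i\nu_i\lambda_{F_i}^2$. Let $p=\sum_i\nu_if_i^{\otimes k}$, and write $\dot p(y)$ for the derivative of $p(y-\theta)$ at $\theta=0$. Let $\mathcal T\subset L^2(p)$ be the linear span of the bounded functions $g^{\otimes k}/p$, where $g=f_i(1+sh)\in\F$, $h\in\mathcal H_{F_i}$ and $\|sh\|_\infty\le1/2$. It contains the constants.

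Let $\gamma$ be the projection of $\dot p/p$ on $\mathcal T^\perp$. It is symmetric, so Lemma \ref{repr} gives $\gamma=Tw/\omega$ for a weight $w$. Since $\E_F\psi=0$ and $-\int\psi f'=\lambda_F$, we have $\int(Tw)\dot p=k\sum_i\nu_i\lambda_{F_i}\E_{F_i}w$. The squared distance from $\dot p/p$ to $\mathcal T$ is therefore
\[
2\int\gamma\dot p-\int\gamma^2p=\frac{k\mu}\omega\sum_i\pi_ie(w,F_i)\le\frac{k\mu}\omega e(\Pi).
\]
Given $\delta\in(0,1)$, we can thus choose a finite combination $q=\sum_{l=1}^Mc_lg_l^{\otimes k}$ of the densities above with
\[
\int(\dot p+q)^2/p\le k\mu\{e(\Pi)+\delta\}/\omega .
\]
We may include the $f_i$ among the $g_l$. We may also take $\sum_lc_l=0$, because subtracting $(\int q)p$ from $q$ centres $(\dot p+q)/p$.

To be able to move in both directions along $q$, give each $g_l$ a little mass. Let $\bar g=M^{-1}\sum_lg_l^{\otimes k}$ and $p_\eta=(1-\eta)p+\eta\bar g=\sum_l\nu_l^\eta g_l^{\otimes k}$. For small $|\theta|$, define
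\[
p_{\eta,\theta}(y)=\sum_l(\nu_l^\eta+\theta c_l)\,g_l^{\otimes k}(y-\theta).
\]
This is a finite mixture, with positive smooth weights, of location families with finite Fisher information. It is therefore differentiable in quadratic mean at $\theta=0$. By convexity of $(a,b)\mapsto a^2/b$, its information satisfies
\[
I_\eta=\int\frac{(\dot p_\eta+q)^2}{p_\eta}
\le\int\frac{\{(1-\eta)\dot p+q\}^2}{(1-\eta)p}+\eta\int\frac{\dot{\bar g}^2}{\bar g}
\ \longrightarrow\ \int\frac{(\dot p+q)^2}p\qquad(\eta\to0).
\]
Also $I_\eta>0$, since $\int(T1)(\dot p_\eta+q)>0$.

Now take $\beta=u/\sqrt n$, and draw the error densities independently, choosing $g_l$ at time $t$ with probability $\nu_l^\eta+c_lX_t'\beta$. The supremum in the theorem is at least the risk averaged over this draw. The $Y_t$ are then independent with densities $p_{\eta,X_t'\beta}$. By Assumption \ref{design}, this experiment is locally asymptotically normal in $u$ with information $I_\eta D_0$. Put $\mu_\eta=\sum_l\nu_l^\eta g_l(0)^2$. For each fixed $u$, the law of large numbers gives $J_n\succeq(1-\delta)nk\mu_\eta D_0/\omega$ with probability tending to one.

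The local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} bounds the limiting maximal risk over finite sets of $u$, for any subconvex loss of $\sqrt n(\hat\beta-\beta)$, from below by the expected loss of $\N(0,(I_\eta D_0)^{-1})$. So the lower limit of the minimax risk is at least
\[
\E\,\ell\Big(\|Z\|\sqrt{(1-\delta)k\mu_\eta/(\omega I_\eta)}\Big).
\]
Let $\eta\to0$, then $\delta\to0$, and apply Lemma \ref{exchange}.

\emph{Upper bound.} Fix $0<e<e_k(\F)$. All densities in $\F$ are bounded by the integrable function $A\Lambda(1+|y|)^{-2}$. Hence a bounded weight can be approximated by bounded Lipschitz weights in $L^2(F^{k-1})$, uniformly over $\F$. By \eqref{V}, there is a bounded Lipschitz weight $w$ with $e(w,F)\ge e$ for all $F\in\F$. In particular $\E_Fw\ge e/2$, so the eigenvalues of $H_n/n$ and $B_n/n$ in \eqref{sandwich} stay in a compact subset of $(0,\infty)$ for large $n$.

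We use Le Cam's discretized one-step construction, and argue along an arbitrary sequence of parameters. Let $S_w(b)=\sum_tX_t\,Tw(Y_t-X_t'b)$. Uniformly in $t$, as $a\to0$,
\begin{gather*}
\E\,Tw(\eps_t-a)=k\{\tau-F_t(a)\}\E\,w(\eps_{t,-1}-a)=-ka\lambda_t\E_{F_t}w+O(a^2),\\
\E\{Tw(\eps_t-a)-Tw(\eps_t)\}^2=O(|a|).
\end{gather*}
Hence, for nonrandom $b=\beta+O(n^{-1/2})$,
\begin{equation}\label{linear}
S_w(b)=S_w(\beta)-H_n(b-\beta)+o_p(\sqrt n).
\end{equation}
Let $\tilde\beta$ be the Koenker--Bassett estimator rounded to the grid $n^{-1/2}\mathbb Z^d$. The densities are equicontinuous at zero with values in $[1,\Lambda]$ there, so the usual convexity argument \citep[proof of Theorem 4.1]{Koenker} gives $\tilde\beta-\beta=O_p(n^{-1/2})$. A ball of radius $C/\sqrt n$ contains boundedly many grid points. Thus \eqref{linear} holds at $\tilde\beta$ and at $\tilde\beta+u_i/\sqrt n$, where $u_i$ is the $i$th unit vector.

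The matrix $\hat H$ with columns $\sqrt n\{S_w(\tilde\beta)-S_w(\tilde\beta+u_i/\sqrt n)\}$ therefore equals $H_n+o_p(n)$. Set $\hat\beta=\tilde\beta+\hat H^{-1}S_w(\tilde\beta)$, or $\hat\beta=\tilde\beta$ if $\hat H$ is singular. Then $\hat\beta-\beta=H_n^{-1}S_w(\beta)+o_p(n^{-1/2})$, which is asymptotically normal with covariance $\Sigma_n(w)$. Expanding $(H_n-B_n/\omega)B_n^{-1}(H_n-B_n/\omega)\succeq0$ gives
\[
\Sigma_n(w)^{-1}\succeq\frac{2H_n}\omega-\frac{B_n}{\omega^2}
=\frac k\omega\sum_te(w,F_t)\lambda_t^2X_tX_t'\succeq eJ_n .
\]
So the upper limit of the maximal risk is at most $\E\,\ell(\|Z\|/\sqrt e)$. Let $e\uparrow e_k(\F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{laplace}]
For $k=1$, the constant $2\Lambda/(1+\Lambda)$ minimizes $\max_\lambda(w/\lambda-1)^2$, which gives the stated value. Let $m=k-1\ge1$. Under $f_\lambda$, the variable $\rho(y)/\omega$ is exponential with rate $\lambda$ and is independent of $\psi(y)$. The statistic $G=\sum_{i\le m}\rho(y_i)/\omega$ is sufficient, with gamma density $p_\lambda(g)=\lambda^mg^{m-1}e^{-\lambda g}/(m-1)!$. Replacing $w$ by $\E(w\mid G)$ does not increase the first term of \eqref{risk} and makes the second vanish. So it is enough to consider functions of $G$, for which
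\[
e(w,\lambda)=\int_0^\infty\Big(\frac{2w}\lambda-\frac{w^2}{\lambda^2}\Big)p_\lambda\,dg .
\]
Averaging over any prior $\Pi$ on $[1,\Lambda]$ and maximizing pointwise in $w(g)$ gives
\begin{equation}\label{bayes}
e_k(\A_\Lambda)\le\int_0^\infty\frac{a(g)^2}{b(g)}\,dg,\qquad
a=\int\frac{p_\lambda}\lambda\,d\Pi,\quad b=\int\frac{p_\lambda}{\lambda^2}\,d\Pi .
\end{equation}

\emph{The case $k=2$.} Put mass $\pi=(2\Lambda-1)^{-1/2}$ at $1$ and the rest at $\Lambda$. Then $a\le\pi e^{-g}+e^{-\Lambda g}$ and $b\ge\pi e^{-g}$, so \eqref{bayes} is at most $2/\sqrt{2\Lambda-1}+2/\Lambda$. Conversely, take $w(g)=1+se^{-\Lambda g}$ with $s=\sqrt{2\Lambda+4}-2$. Then
\[
e(w,\lambda)=\frac{2s}{\lambda+\Lambda}+\frac1\lambda\Big\{2-\frac1\lambda-\frac{2s}{\lambda+\Lambda}-\frac{s^2}{\lambda+2\Lambda}\Big\}\ge\frac s\Lambda,
\]
because $2s/\Lambda+s^2/(2\Lambda)=1$ makes the braces nonnegative. Both bounds are asymptotic to $\sqrt{2/\Lambda}$.

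\emph{The case $k=3$.} Let $L=\log\Lambda$, and let $\xi$ be the logarithm of a standard exponential variable. Give $\log\lambda$ the distribution function $P(x)=x^2/L^2$ on $[0,L]$, and put
\[
M(x)=\int\exp(-\lambda e^{-x})\,d\Pi=\E P(x+\xi).
\]
With $g=e^{-x}$ we have $a=M'$ and $b=gM$. By \eqref{bayes} and the Cauchy--Schwarz inequality,
\[
e_3(\A_\Lambda)\le\int_\R\frac{M'^2}M\le\int_0^L\frac{P'^2}P=\frac4L .
\]
Conversely, take $w(g)=\varphi(\log(\Lambda g))/g$. A change of variables gives
\[
e(w,\lambda)=\E\,\Phi\big(\log(\Lambda/\lambda)+\xi\big),\qquad
\Phi(x)=2\varphi(x)-\int_{-\infty}^x\varphi^2 .
\]
Let $s=\sqrt L$, and let $\varphi(x)=2/(L+2s-x)$ on $[-s,L+s]$ and zero elsewhere. Then $w$ is bounded, $\Phi=4/(L+3s)$ on that interval, and $\Phi\ge-4/s$ everywhere. Since $0\le\log(\Lambda/\lambda)\le L$ and $|\xi|>s$ has probability at most $2e^{-s}$, we get $\min_\lambda e(w,\lambda)\ge\{4-o(1)\}/L$.

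\emph{The case $k\ge4$.} This is the classical argument for minimaxity of the best equivariant estimator. The weight $(m-2)/G$ has $e(w,\lambda)=(m-2)/(m-1)$ for every $\lambda$, and its truncations approach this value uniformly on $[1,\Lambda]$. Conversely, under a gamma prior with shape $\alpha$, the posterior risk for the loss $(w/\lambda-1)^2$ is $1/(m+\alpha-1)$. Restrict the prior, without renormalizing, to $[\Lambda^{-1/2},\Lambda^{1/2}]$. By scale invariance, the resulting Bayes risk is at most $1-e_k(\A_\Lambda)$. By monotone convergence, it increases to $1/(m+\alpha-1)$ as $\Lambda\to\infty$. Let $\alpha\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orders}]
(a) The upper bounds follow from $\A_\Lambda\subset\F$, Theorem \ref{laplace} and $e_k\le1$. The lower bound for $k=1$ was noted after \eqref{eff}. Write $\lambda=\lambda_F$.

For $k=2$, take $w(y)=1+\sqrt\Lambda\,\ind(|y|\le1/\Lambda)$. By \eqref{basic} and \eqref{V}, $\E_Fw/\lambda\ge1/\lambda+c/\sqrt\Lambda$ and $V_F(w)/\lambda^2\le C/\lambda$. With $s=2/C$, this gives $e(sw,F)\ge2sc/\sqrt\Lambda$.

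For $k\ge3$, take $w(y)=\min(\Lambda,1/\|y\|_\infty)$. By \eqref{basic}, $\E_Fw/\lambda\ge c$ and $P(w/\lambda>x)\le Cx^{1-k}$. Also $w/\lambda\le\Lambda$. Hence
\[
V_F(w)/\lambda^2\le B:=C\Big(1+\int_1^\Lambda x^{2-k}\,dx\Big),
\]
and $e(cw/B,F)\ge c^2/B$. This has the required order.

(b) Let $b=k^{-1/3}$ and $w(y)=\{2b(k-1)\}^{-1}\sum_i\ind(|y_i|\le b)$. Its squared bias and its variance are $O(k^{-2/3})$, uniformly on $\LC_\Lambda$. Since $w$ is a sum of independent terms, the Cauchy--Schwarz inequality gives $(k-1)(K_Fw)^2\le\omega\,\mathrm{Var}_F(w)$. So $R(w,F)=O(k^{-2/3})$.

Conversely, compare $f_\Lambda$ with the density $g$ proportional to $\exp[-\max\{\Lambda\rho(y)/\omega,b\}]$. It is log-concave with $\tau$-quantile zero and $g(0)=\Lambda/(1+b)$, so it lies in $\LC_\Lambda$ for large $k$. With $x=\Lambda\rho(y)/\omega$, the likelihood ratio is $e^{\min(x,b)}/(1+b)$, so the $\chi^2$ divergence is $O(b^3)$. The divergence for $k-1$ observations is therefore bounded. Le Cam's two-point bound shows that the first term of \eqref{risk} is at least $cb^2$ at one of the two distributions.
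\end{proof}

For Theorem \ref{oracle} we use the following maximal inequality \citep[Sections 4 and 7]{Pollard}. Let $\xi_1(u),\ldots,\xi_n(u)$ be independent continuous processes with envelopes $\Xi_t\ge\sup_u|\xi_t(u)|$. Suppose that the set of vectors $(\xi_t(u))_{t\le n}$ always has pseudodimension at most $D$. Then
\begin{equation}\label{maximal}
\E\sup_u\Big|\sum_t\{\xi_t(u)-\E\xi_t(u)\}\Big|^2\le C_D\sum_t\E\,\Xi_t^2 .
\end{equation}
In both applications below, $\xi_t$ is a fixed semialgebraic function of the index, $X_t$ and $\eps_t$, multiplied by an indicator that does not involve the index. So $D$ can be bounded in terms of $k$ and $d$ \citep{GJ}.

Two lemmas control the envelopes. The first repeatedly removes a small spanning set, an idea used in the coreset literature \citep{VX}. Write $\Delta(u)=\sum_t\min\{(X_t'u)^2,1\}$.

\begin{lemma}\label{peel}
For any $X_1,\ldots,X_n\in\R^d$ and $M\ge1$, the numbers $r_t=\sup\{|X_t'u|:\Delta(u)\le M\}\in[0,\infty]$ satisfy $\sum_t\min(r_t^2,1)\le3d^2M$.
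\end{lemma}

\begin{proof}
Remove $\lfloor M\rfloor+1$ groups of vectors in succession. Each group is a basis of the span of the vectors still present, chosen among them to have maximal volume. This removes at most $2dM$ vectors. By Cramer's rule, each remaining vector is a combination of the members of any one group, with coefficients in $[-1,1]$.

If $\Delta(u)\le M$, some group has $\sum(X_t'u)^2<1$. Hence $(X_t'u)^2\le d$ for every remaining vector, and so these squares sum to at most $dM$. Let $h_t$ be the leverage of $X_t$ among the remaining vectors, so that $\sum h_t\le d$. Then $(X_t'u)^2\le h_t\,dM$. The remaining $r_t^2$ thus sum to at most $d^2M$.
\end{proof}

\begin{lemma}\label{envelope}
Let $\eps_1,\eps_2,\eps_3$ be independent with a standardized density as in Assumption \ref{shape}. For $0\le r\le\infty$, put $N_r=\sup_{|a|\le r}|a|/\max_i|\eps_i-a|$. Then, for $x\ge2$,
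\[
P(N_r>x)\le C\min(r^2,1)\,x^{-2},\qquad
\E\min(N_r,x)^2\le C\min(r^2,1)\log x .
\]
\end{lemma}

\begin{proof}
If $N_\infty>x\ge4$, then $\eps_2/\eps_1$ and $\eps_3/\eps_1$ lie within $3/x$ of $1$. As $\bar f(y)\le A/|y|$, each of these events has probability at most $C/x$ given $\eps_1$. So $P(N_\infty>x)\le Cx^{-2}$, which settles the case $r>1$.

If $r\le1$ and $N_r>x>0$, then $|\eps_1|\le r+r/x$ and $|\eps_i-\eps_1|\le2r/x$ for $i=2,3$. Hence $P(N_r>x)\le Cr^3(x^{-2}+x^{-3})$, which gives the first bound. For the second,
\[
\E\min(N_r,x)^2\le r^2+Cr^3\int_r^x(s^{-1}+s^{-2})\,ds\le Cr^2\log x . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{oracle}]
Multiplying $X_t$ and $Y_t$ by $\lambda_t$ changes neither \eqref{est} nor any quantity in the theorem. We may therefore assume that every $\lambda_t=1$. Note that $w_0(y)\asymp1/\|y\|_\infty$. Since $k-1\ge3$ and the densities are at most $A$, we have $P(\|\eps_{t,-j}-a\|_\infty\le x)\le Cx^3$ for all $a$. Together with \eqref{basic}, this gives
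\begin{equation}\label{moments}
\E\,w_0(\eps_{t,-j}-a)^{5/2}\le C,\qquad \E\,w_0(\eps_{t,-j}-a)\ge c/(1+|a|).
\end{equation}

(a) Almost surely there are no ties within a time point, so the weights in \eqref{est} are positive, finite and continuous in $\hat\beta$. Consider the finitely many vectors that fit exactly some $d$ observations with linearly independent covariates. For any positive weights, the minimizers form a nonempty convex subset of the convex hull of these vectors \citep[Theorem 3.1]{KB}. The minimizing correspondence has a closed graph, and Kakutani's theorem gives a solution.

Define
\[
G_t(a,b)=\sum_jw_0(\eps_{t,-j}-a)\{\rho(\eps_{tj}-b)-\rho(\eps_{tj})\},\qquad
L_n(u,v)=\sum_tG_t(X_t'u,X_t'v).
\]
If $\hat u=\hat\beta-\beta$ comes from a solution, then $L_n(\hat u,\hat u)\le L_n(\hat u,v)$ for all $v$. In particular $L_n(\hat u,\hat u)\le0$. On the other hand, each weight is independent of the term it multiplies. So \eqref{basic} and \eqref{moments} give
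\[
\E L_n(u,u)\ge c\,\Delta(u)\qquad\text{for all }u\in\R^d .
\]
A solution with $M/2<\Delta(\hat u)\le M$ therefore forces
\begin{equation}\label{shell}
\sup_{\Delta(u)\le M}|L_n(u,u)-\E L_n(u,u)|\ge cM/2 .
\end{equation}

Take $r_t$ from Lemma \ref{peel} and let $\Xi_t=\sup_{|a|\le r_t}|G_t(a,a)|$. This is at most a constant times a sum of $k$ variables distributed as $N_{r_t}$. For $M$ above a constant, Lemmas \ref{peel} and \ref{envelope} give
\[
\sum_tP(\Xi_t>M)\le\frac CM,\qquad
\sum_t\E\,\Xi_t\ind(\Xi_t>M)\le C,\qquad
\sum_t\E\,\Xi_t^2\ind(\Xi_t\le M)\le CM\log M .
\]
Multiply the $t$th summand of $L_n$ by $\ind(\Xi_t\le M)$. This changes the process with probability at most $C/M$, and changes its mean by at most $C$. By \eqref{maximal} and Markov's inequality, \eqref{shell} has probability at most $CM^{-1}\log M$. Summing over $M=2x,4x,8x,\ldots$ proves (a) for large $x$. The other values of $x$ are covered by enlarging $C$.

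(b) After a linear change of parameter, assume that $\sum_tX_tX_t'=I_d$. Then $J_n=(k/\omega)I_d$ and $\delta_n=\max_t\|X_t\|\to0$. By \eqref{V} and \eqref{moments}, the eigenvalues of $H_n$ and $B_n$ lie in $[c,C]$. This proves $\Sigma_n(w_0)\preceq CJ_n^{-1}$. By \eqref{moments} and Lyapunov's theorem, $B_n^{-1/2}S(\beta)\to\N(0,I_d)$. The variables $Tw_0(\eps_t)^2$ are uniformly integrable, so $\hat B(\beta)-B_n\to0$ in probability. This gives the $\chi^2$ limit stated in Section 2.3.

The function $\Delta$ is nondecreasing along rays and equals $\|u\|^2$ when $\|u\|\le1/\delta_n$. Part (a) thus gives $\hat u=O_p(1)$. We claim that, for each fixed $R$, uniformly over $\|u\|,\|v\|\le R$,
\begin{equation}\label{quad}
L_n(u,v)=-v'S(\beta)+\tfrac12v'H_nv+o_p(1).
\end{equation}

Put $r_t=R\|X_t\|$, so that $\sum_tr_t^2=R^2d$ and $\max_tr_t\to0$. For $|a|,|b|\le r_t$, let $W_t(a,b)=G_t(a,b)+b\,Tw_0(\eps_t)$. Let $\Omega_t$ be the event that $\|\eps_{t,-j}\|_\infty>2r_t$ for every $j$. Then $P(\Omega_t^c)\le Cr_t^3$, so all the $\Omega_t$ hold with probability tending to one. On $\Omega_t$,
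\begin{equation}\label{lip}
|w_0(\eps_{t,-j}-a)-w_0(\eps_{t,-j})|\le Cr_t\|\eps_{t,-j}\|_\infty^{-2},
\end{equation}
and $\E\|\eps_{t,-j}\|_\infty^{-4}\ind(\Omega_t)\le C/r_t$. We also have $|\rho(y-b)-\rho(y)+b\psi(y)|\le r_t\ind(|y|\le r_t)$. Hence $W_t\ind(\Omega_t)$ has the envelope
\[
C\,\ind(\Omega_t)\sum_j\big\{r_t^2\|\eps_{t,-j}\|_\infty^{-2}+r_tw_0(\eps_{t,-j})\ind(|\eps_{tj}|\le r_t)\big\},
\]
whose second moment is at most $Cr_t^3$. By \eqref{maximal}, the centred sum of the $W_t\ind(\Omega_t)$ is uniformly $o_p(1)$.

It remains to compute the means. The Cauchy--Schwarz inequality and \eqref{moments} give $\E|W_t(a,b)|\ind(\Omega_t^c)\le Cr_t^{5/2}$. With \eqref{lip}, they also give $\E w_0(\eps_{t,-j}-a)=\E_{F_t}w_0+O(r_t^{1/2})$. By Assumption \ref{shape},
\[
\E W_t(a,b)=k\,\E w_0(\eps_{t,-1}-a)\int_0^b(F_t-\tau)=\tfrac k2b^2\,\E_{F_t}w_0+O(r_t^{5/2}).
\]
Summing over $t$ proves \eqref{quad}.

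Let $u^*=H_n^{-1}S(\beta)=O_p(1)$. Inserting \eqref{quad} in $L_n(\hat u,\hat u)\le L_n(\hat u,u^*)$ yields $(\hat u-u^*)'H_n(\hat u-u^*)\le o_p(1)$. Thus $\hat u=u^*+o_p(1)$, which proves (b).

(c) In the notation of the proof of Theorem \ref{laplace}, $w_0=(m-2)/(\omega G)$ and $K_Fw_0=0$. With $\lambda=1$ we have $\E G^{-1}=1/(m-1)$ and $\E G^{-2}=1/\{(m-1)(m-2)\}$. Hence $H_n=B_n=\frac{k-3}{k-2}J_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{four}]
For $k\ge4$, we have $\max_t\lambda_t^2X_t'J_n^{-1}X_t\le C\Lambda_n^2/n\to0$, so Theorem \ref{oracle}(b) applies along every sequence of parameters. For $k\le3$, fix $x>0$ and a continuous nondecreasing $\ell$ that vanishes on $[0,x]$ and equals one on $[x+1,\infty)$. Each fixed $\LC_\Lambda$ is eventually contained in $\LC_{\Lambda_n}$. By Theorem \ref{main}, every estimator satisfies
\[
\liminf_n\ \sup P\big(\|J_n^{1/2}(\hat\beta-\beta)\|>x\big)\ge\E\,\ell\big(\|Z\|/\sqrt{e_k(\LC_\Lambda)}\big).
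\]
By Theorem \ref{orders}, the right side tends to one as $\Lambda\to\infty$.
\end{proof}

\end{document}
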